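\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hth}{\hat\theta}
\newcommand{\tp}{^{\top}}
\newcommand{\sumin}{\sum_{i=1}^n}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A short proof of a corrected pointwise confidence bound\\
for non-linear $\ell^2$-regularized least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the pointwise confidence bound of Kuzborskij and Abbasi Yadkori for regularized non-linear least squares with fixed design.
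The bound is false as stated: it fails for a one-parameter polynomial model with a strongly convex objective, and no constant factor repairs it.
Under the same assumptions we prove a corrected bound, in which the leading constant improves from $\pi^2/2$ to the optimal value $2$, while the fluctuations of the weighted norm move under the square root.
It implies the original inequality whenever these fluctuations do not exceed the mean of the weighted norm.
The proof is short and uses no concentration theorem. It consists of one Gaussian integration by parts against one explicit bounded function.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic question about a fitted predictor $f(\cdot\,;\hth)$ is how much its value at a fixed input $x$ depends on the noise in the training responses.
In ridge regression the answer is given by a norm of $x$ weighted by the inverse covariance matrix.
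\citet{KA25} proposed a non-linear analogue, a random \emph{weighted norm} $W$ built from the inverse Hessian of the objective, and used it to control the gap
\[
  \Delta = f(x;\hth)-\E[f(x;\hth)]~.
\]
Suppose that there are $n$ observations with Gaussian noise of variance $\sigma^2$, and that $W$ is sub-gamma with variance factor $v^2$ and scale $c$ (see Section~\ref{sec:prelim}).
Their main result, Theorem~1 there, asserts that for every $\delta\in(0,1)$, with $t=\ln(2/\delta)$,
\begin{equation}
  \label{eq:original}
  \P\{|\Delta|>R\}\le\delta~,
  \qquad\text{where}\qquad
  R=\sigma\sqrt{\frac{(\pi^2/2)\,t\,\E[W]}{n}}
  +\sigma^2\,\frac{v\sqrt{2t}+(2/3)\,ct}{n}~.
\end{equation}
Their argument first identifies $\sigma^2W/n$ with the squared gradient of the prediction with respect to the standardized noise.
It then quotes the exponential moment inequality of \citet{P86}, applies Chernoff's method, quotes an estimate of a Legendre transform, and inverts a Bernstein-type tail bound.

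\paragraph{Our contributions}
Our aim is a simpler proof, but \eqref{eq:original} cannot be proved at its stated strength, because it is false (Proposition~\ref{prop:counter}).
What we prove instead, under the same assumptions, is that with probability at least $1-\delta$,
\[
  |\Delta|\le\sigma\sqrt{\frac{2t}{n}\Big(\E[W]+v\sqrt{2t}+ct\Big)}
\]
(Theorem~\ref{thm:main}).
Each of the three terms is necessary up to a small constant.
The bound also yields \eqref{eq:original}, with its original constants, in two explicit regimes (Proposition~\ref{prop:recover}).

We keep the gradient identity of \citet{KA25}, which takes three lines to derive, and replace the rest of their argument by a single inequality.
For a standard Gaussian vector $Z$ and a differentiable $F$,
\[
  \P\{|F(Z)-\E[F(Z)]|>r\}\le e^{-r^2/2}+\E\big[(\|\nabla F(Z)\|^2-1)_+\big]~.
\]
We prove it from scratch.
No exponential moment of the prediction appears, there is no tail bound to invert, and the sub-gamma assumption is used once, at the very end.
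The closest earlier argument is the proof of Gaussian concentration from a covariance identity by \citet{BGH01}; see Appendix~\ref{sec:related} for this and other related work.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Definitions}
We write $\|\cdot\|$ for the Euclidean norm, $\|y\|_A^2=y\tp Ay$, and $y_+=\max\{y,0\}$.
The letter $g$ denotes a standard normal variable.

\begin{definition}[Sub-gamma random variable]
An integrable $X$ is sub-gamma on the right tail with variance factor $v^2$ and scale $c$, where $v,c\ge0$, if
\[
  \ln\E\big[e^{u(X-\E[X])}\big]\le\frac{u^2v^2}{2(1-cu)}
  \qquad\text{whenever } u>0 \text{ and } cu<1~.
\]
It is sub-gamma if both $X$ and $-X$ have this property.
\end{definition}

The proof of the main result relies on two facts from one-variable calculus.
\begin{itemize}
\item[(C1)] An everywhere differentiable function on a compact interval, whose derivative is integrable, is an indefinite integral of that derivative \citep[Theorem 7.21]{R87}.
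\item[(C2)] If $\varphi$ is locally absolutely continuous and $\E|\varphi'(g)|<\infty$, then $\E[g\varphi(g)]=\E[\varphi'(g)]$. This is Gaussian integration by parts \citep[Lemma 1]{S81}.
\end{itemize}

\subsection{Setting}
\label{sec:setting}

Fix a predictor $f:\R^d\times\R^p\to\R$, training inputs $x_1,\dots,x_n$, and a test input $x$.
The responses are $Y_i=f(x_i;\theta^\star)+\sigma Z_i$, where $\sigma>0$ and $Z=(Z_1,\dots,Z_n)\sim\cN(0,I_n)$.
The estimate $\hth=\hth(Z)$ is a stationary point, for instance a local minimizer, of
\[
  L_\lambda(\theta)=\frac1{2n}\sumin\big(f(x_i;\theta)-Y_i\big)^2+\frac\lambda2\|\theta\|^2~.
\]
With $H=\nabla^2L_\lambda(\hth)$, the weighted norm is
\[
  W=\|\nabla_\theta f(x;\hth)\|_M^2~,
  \qquad
  M=H^{-1}\Big(\frac1n\sumin\nabla_\theta f(x_i;\hth)\nabla_\theta f(x_i;\hth)\tp\Big)H^{-1}~.
\]
We assume that $\hth$ is a differentiable function of the noise.
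We also assume that, for every value of the noise, $f(x;\cdot)$ is differentiable at $\hth$, each $f(x_i;\cdot)$ is twice differentiable there, and $H$ is invertible.
These conditions are not all listed in the theorem of \citet{KA25}, but they are in force there too.
The first is stated in their Section~3, and the others enter their definition of $M$ and their Lemma~1.

\section{Main results}
\label{sec:results}

The corrected confidence bound reads as follows; Section~\ref{sec:proof} contains its proof.

\begin{theorem}
\label{thm:main}
Let $W$ be sub-gamma on the right tail with variance factor $v^2$ and scale $c$.
Then, for every $\delta\in(0,1)$, with $t=\ln(2/\delta)$,
\[
  \P\{|\Delta|>\rho\}\le\delta~,
  \qquad\text{where}\qquad
  \rho=\sigma\sqrt{\frac{2t}{n}\Big(\E[W]+v\sqrt{2t}+ct\Big)}~.
\]
\end{theorem}

The rest of this section compares $\rho$ with the radius $R$ in \eqref{eq:original}.
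The supporting calculations are in Appendix~\ref{sec:details}, and the proof of Theorem~\ref{thm:main} does not depend on them.

\paragraph{Sanity check for ridge regression}
Let $f(x;\theta)=x\tp\theta$, $\lambda>0$, and $\Sigma=\frac1n\sumin x_ix_i\tp+\lambda I$.
Then $M=\Sigma^{-1}-\lambda\Sigma^{-2}$ is deterministic, so we may take $v=c=0$.
Theorem~\ref{thm:main} becomes
\[
  \P\Big\{|\Delta|>\sigma\|x\|_{\Sigma^{-1}}\sqrt{2\ln(2/\delta)/n}\Big\}\le\delta~,
\]
which is the classical bound with its classical constant. It is narrower than the one obtained from \eqref{eq:original} by a factor of $\pi/2$.

\paragraph{Why a correction is needed}
The quantities $W$, $v$, and $c$ do not depend on the unit in which the responses are measured.
The second term of $R$ therefore has the unit of a squared response, and it can be made negligible by rescaling.
A quadratic model turns this observation into a counterexample.

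\begin{proposition}
\label{prop:counter}
Let $f((a,b);\theta)=a\theta+b\theta^2$, $\theta^\star=0$, $\sigma=\lambda=1$, $x_1=\dots=x_n=(1,0)$, and $x=(0,1)$.
Then $L_\lambda$ is strongly convex, its minimizer satisfies all conditions of Section~\ref{sec:setting}, and $W$ is sub-gamma with $v=\sqrt2\,\E[W]$ and $c=2\,\E[W]$.
Nevertheless, \eqref{eq:original} fails for $\delta=2e^{-18}$ and every $n\ge7$.
Moreover, for every $K>0$ there are $\delta$ and $n$ such that $\P\{|\Delta|>KR\}>\delta$.
\end{proposition}

The step responsible is in the proof of Lemma~4 of \citet{KA25}.
At Chernoff parameter $s$, Pisier's inequality calls for the moment-generating function of the squared gradient at $\pi^2s^2/8$, but the sub-gamma bound is evaluated there at $s$.

\paragraph{When the original bound holds}
Since $2<\pi^2/2$, the first term of $R$ has room to absorb moderate fluctuations of $W$.

\begin{proposition}
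\label{prop:recover}
Under the assumptions of Theorem~\ref{thm:main}, inequality \eqref{eq:original} holds if
\[
  \text{(a)}\quad v\sqrt{2t}+ct\le\Big(\frac{\pi^2}4-1\Big)\E[W]
  \qquad\text{or}\qquad
  \text{(b)}\quad R\ge3t~.
\]
In case (a) it holds even with the second term of $R$ deleted.
\end{proposition}

\paragraph{Tightness}
For each of the terms $\E[W]$, $v\sqrt{2t}$, and $ct$ there is a model in which that term dominates $\rho$ as $\delta\to0$.
In these models the ratio of $\rho$ to the exact $(1-\delta)$-quantile of $|\Delta|$ tends to $1$, $3/2$, and $2$, respectively (Appendix~\ref{sec:tight}).
In particular, the leading constant $2$ cannot be lowered.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

The square loss plays no special role, so we work in the generality of Theorem~2 of \citet{KA25}.
In this section $\hth=\hth(Z)$ is a stationary point of
\[
  L_\lambda(\theta)=\frac1n\sumin\ell_i(\theta,Z_i)+\frac\lambda2\|\theta\|^2~.
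\]
The conditions on $\hth$, on $f(x;\cdot)$, and on $H=\nabla^2L_\lambda(\hth)$ are as before, and each $\nabla_\theta\ell_i$ is assumed differentiable at $(\hth,Z_i)$.
The weighted norm is now
\[
  W=\frac1n\sumin\big(\nabla_\theta f(x;\hth)\tp H^{-1}G_i\big)^2~,
  \qquad
  G_i=(\partial_z\nabla_\theta\ell_i)(\hth,Z_i)~.
\]

\begin{theorem}
\label{thm:general}
Let $W$ be sub-gamma on the right tail with variance factor $v^2$ and scale $c$.
For $\delta\in(0,1)$ put $t=\ln(2/\delta)$ and $q=\E[W]+v\sqrt{2t}+ct$. Then
\[
  \P\big\{|\Delta|>\sqrt{2tq/n}\big\}\le\delta~.
\]
\end{theorem}

For the square loss, $G_i=-\sigma\nabla_\theta f(x_i;\hth)$.
The present $W$, $v$, $c$ are then $\sigma^2$ times those of Theorem~\ref{thm:main}, which follows.

\subsection{Gradient of the prediction with respect to the noise}

The identity $\frac1n\sum_j\nabla_\theta\ell_j(\hth(z),z_j)+\lambda\hth(z)=0$ holds for all $z\in\R^n$.
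Its derivative in $z_i$ is $H\,\partial_i\hth+G_i/n=0$.
Hence $\partial_i\Delta=-\nabla_\theta f(x;\hth)\tp H^{-1}G_i/n$, and summing the squares gives
\begin{equation}
  \label{eq:gradient}
  \|\nabla_z\Delta\|^2=W/n~.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:general}}

The next lemma says that a function of a Gaussian vector has a standard Gaussian tail, up to the mean excess of its squared gradient over $1$.

\begin{lemma}
\label{lem:tail}
Let $Z\sim\cN(0,I_n)$, and let $F:\R^n\to\R$ be differentiable with $\E\|\nabla F(Z)\|^2<\infty$.
Then $F(Z)$ is integrable, and for every $r>0$,
\[
  \P\{|F(Z)-\E[F(Z)]|>r\}\le e^{-r^2/2}+\E\big[(\|\nabla F(Z)\|^2-1)_+\big]~.
\]
\end{lemma}

\begin{proof}
Let $h(y)=(e^{y^2/2}-1)/y=y/2+y^3/8+\cdots$ on $[-r,r]$.
Extend $h$ continuously by constants outside this interval, and set $h'(\pm r)=0$.
For $|y|\le r$ we have $0\le h'(y)\le e^{y^2/2}=1+yh(y)$.
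For $|y|>r$ we have $h'(y)=0$ and $1+yh(y)\ge e^{r^2/2}$.
Thus, for all $y$,
\begin{equation}
  \label{eq:test}
  0\le h'(y)\le e^{r^2/2}
  \qquad\text{and}\qquad
  e^{r^2/2}\,\mathbf 1\{|y|>r\}\le1+yh(y)-h'(y)~.
\end{equation}

Let $Z'$ be an independent copy of $Z$. For each $\alpha\in[0,\pi/2]$, the vectors
\[
  U_\alpha=Z\cos\alpha+Z'\sin\alpha~,\qquad N_\alpha=Z\sin\alpha-Z'\cos\alpha
\]
are independent and standard Gaussian, and $Z=U_\alpha\cos\alpha+N_\alpha\sin\alpha$.
Since $\mathrm dU_\alpha/\mathrm d\alpha=-N_\alpha$ and $\E|\ip{\nabla F(U_\alpha),N_\alpha}|\le\E\|\nabla F(Z)\|$, fact (C1) gives, almost surely,
\[
  F(Z)-F(Z')=\int_0^{\pi/2}\ip{\nabla F(U_\alpha),N_\alpha}\,\mathrm d\alpha~.
\]
This difference is integrable, so $F(Z)$ is integrable by Fubini's theorem.
Put $X=F(Z)-\E[F(Z)]$.
Multiply the last display by $h(X)$, take expectations, and apply (C2) to each coordinate of $N_\alpha$ with $U_\alpha$ held fixed:\footnote{%
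To check that (C2) applies, fix $U_\alpha$ and all but one coordinate of $N_\alpha$.
For almost every such choice, the derivative of $X$ in the remaining coordinate is Gaussian-integrable, by Fubini's theorem.
By (C1), $X$ is locally absolutely continuous in that coordinate, and so is $h(X)$, as $h$ is Lipschitz.
The chain rule for $h(X)$ can fail only where $|X|=r$ and the derivative of $X$ is non-zero. Such points are isolated, hence countable.
All expectations are finite because $h$ and $h'$ are bounded and $\E\|\nabla F(Z)\|^2<\infty$.}
\begin{equation}
  \label{eq:cov}
  \E[Xh(X)]
  =\int_0^{\pi/2}\E\big[h'(X)\ip{\nabla F(Z),\nabla F(U_\alpha)}\big]\sin\alpha\,\mathrm d\alpha
  =\E[h'(X)\,T]~.
\end{equation}
Here $T=\ip{\nabla F(Z),\nabla F(U)}$, and $U\sim\cN(0,I_n)$ is $U_\alpha$ at an independent random angle with density $\sin\alpha$.
By \eqref{eq:test} and \eqref{eq:cov},
\[
  e^{r^2/2}\,\P\{|X|>r\}\le1+\E[h'(X)(T-1)]\le1+e^{r^2/2}\,\E[(T-1)_+]~.
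\]
Finally, $T\le\frac12\|\nabla F(Z)\|^2+\frac12\|\nabla F(U)\|^2$, so convexity gives $\E[(T-1)_+]\le\E[(\|\nabla F(Z)\|^2-1)_+]$.
\end{proof}

\begin{proof}[Completing the proof of Theorem~\ref{thm:general}]
We may assume $v>0$, since the case $v=0$ follows by letting $v\downarrow0$.
Apply Lemma~\ref{lem:tail} to $F(z)=\sqrt{n/q}\,f(x;\hth(z))$ with $r=\sqrt{2t}$.
By \eqref{eq:gradient},
\[
  \P\big\{|\Delta|>\sqrt{2tq/n}\big\}\le e^{-t}+\frac{\E[(W-q)_+]}{q}~.
\]
The number $u=\sqrt{2t}/(v+c\sqrt{2t})$ satisfies $cu<1$ and
\[
  u\,(q-\E[W])=t+\frac{tv}{v+c\sqrt{2t}}=t+\frac{u^2v^2}{2(1-cu)}~.
\]
Hence $uq>t>\ln2>1/e$, and the sub-gamma assumption gives $\E[e^{u(W-q)}]\le e^{-t}$.
Since $y_+\le e^{y-1}$ for all $y$,
\[
  \frac{\E[(W-q)_+]}{q}\le\frac{\E[e^{u(W-q)}]}{e\,uq}\le e^{-t}~.
\]
The probability is therefore at most $2e^{-t}=\delta$.
\end{proof}

\appendix

\section{Additional related work}
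\label{sec:related}

\textbf{\emph{Covariance identities.}}
The rotation in Lemma~\ref{lem:tail} is that of Maurey and Pisier \citep{P86}.
Equation~\eqref{eq:cov} is a case of the classical Gaussian covariance identity \citep{HPS98,BGH01}, and we derived it in the standard way, as in \citet[Lemma 5.3]{C09}.
\citet{BGH01} used this identity to prove Gaussian concentration with the optimal exponent; \citet{H24} gives a recent account for Lipschitz functions.
That proof tests the identity against a family of exponentials, solves a differential inequality, and applies Chernoff's method.
Here the single bounded function in \eqref{eq:test} replaces these three steps and also handles an unbounded gradient.

\textbf{\emph{Stein's method.}}
Comparing an indicator with $yh(y)-h'(y)$ is the basic device of Stein's method, in whose language $\E[T\mid X]$ is a Stein kernel of $X$.
Tail bounds in terms of such kernels were developed by \citet{NV09}, \citet{V09}, and \citet{Sa18}.
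Our part is the choice of $h$ and the resulting additive form of Lemma~\ref{lem:tail}, for which we know no earlier reference.

\textbf{\emph{Concentration for non-Lipschitz functions.}}
The idea of bounding the tail of a function through the tail of its gradient is well established; see \citet{BNT15}, \citet{F18}, and \citet[Theorem 18]{SFTM18}.
Theorem~\ref{thm:general} can also be reached from a deeper known result.
\citet{BG99} deduced from the logarithmic Sobolev inequality that
\[
  \E\big[e^{\Phi(Z)}\big]\le\Big(\E\big[e^{\beta\|\nabla\Phi(Z)\|^2}\big]\Big)^{1/(2\beta-1)}
\]
for smooth centered $\Phi$ and $\beta>1/2$.
Taking $\Phi=\pm\sqrt{2tn/q}\,\Delta$ and $\beta=uq/(2t)$ and applying Markov's inequality gives the same radius.
Pisier's inequality, applied at the correct parameter, gives it with $\pi^2/2$ in place of $2$, which is too weak for Proposition~\ref{prop:recover}(a).
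The point of Section~\ref{sec:proof} is that the optimal constant needs neither result.

\section{Details from Section~\ref{sec:results}}
\label{sec:details}

\subsection{The counterexample}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
We compute for a test input $x=(0,b)$ with any $b>0$, and write $\tau=b/(4n)$.
The objective is $\frac1{2n}\sumin(\theta-Z_i)^2+\theta^2/2$.
With $g=n^{-1/2}\sumin Z_i$ we get
\[
  \hth=\frac{g}{2\sqrt n}~,\qquad H=2~,\qquad M=\frac14~,\qquad
  \Delta=\tau(g^2-1)~,\qquad W=4n\tau^2g^2~.
\]
For $|u|<1/2$,
\[
  \ln\E\big[e^{u(g^2-1)}\big]=-u-\tfrac12\ln(1-2u)=\sum_{k\ge2}\frac{(2u)^k}{2k}\le\frac{u^2}{1-2|u|}~.
\]
So $W$ is sub-gamma on both tails with $v=\sqrt2\,\E[W]$ and $c=2\,\E[W]$, where $\E[W]=4n\tau^2$.
Substituting into \eqref{eq:original},
\[
  R/\tau=\pi\sqrt{2t}+\tau\big(8\sqrt t+16t/3\big)~.
\]
Take $t=18$ and $\tau\le1/26$, which covers $b=1$ and $n\ge7$.
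Then $R/\tau<19+130\tau\le24$.
The standard bound $\P\{g>y\}\ge\frac{y}{1+y^2}\cdot\frac{e^{-y^2/2}}{\sqrt{2\pi}}$ gives
\[
  \P\{|\Delta|>R\}\ge\P\{|g|>5\}>5\cdot10^{-7}~,
  \qquad\text{whereas}\qquad
  \delta=2e^{-18}<4\cdot10^{-8}~.
\]
For the last claim, fix $K$ and $t$ and let $n\to\infty$.
Then $\P\{|\Delta|>KR\}\to\P\{|g^2-1|>K\pi\sqrt{2t}\}$.
By the same lower bound, this limit is at least $e^{-O(\sqrt t)}$ as $t\to\infty$, so it exceeds $2e^{-t}$ for large $t$.
\end{proof}

The failure does not rely on $v$ and $c$ being small.
For $b=2\sqrt n$ we have $W=g^2$, $v=\sqrt2$, and $c=2$, and the same calculation refutes \eqref{eq:original} for all $n\ge169$.

\subsection{Recovering the original bound}

\begin{proof}[Proof of Proposition~\ref{prop:recover}]
Let $A$ and $B$ be the first and second terms of $R$.
By Theorem~\ref{thm:main}, it suffices to show that $\rho\le R$.
In case (a), $2(\E[W]+v\sqrt{2t}+ct)\le(\pi^2/2)\,\E[W]$, so $\rho\le A$.
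In case (b),
\[
  \rho^2=\frac4{\pi^2}A^2+\frac{2t\sigma^2}{n}\big(v\sqrt{2t}+ct\big)
  \le A^2+3tB\le RA+RB=R^2~.\qedhere
\]
\end{proof}

\subsection{Tightness}
\label{sec:tight}

Let $t\to\infty$ with $\delta=2e^{-t}$, so that the $(1-\delta)$-quantile of $|g|$ is asymptotic to $\sqrt{2t}$.
Write $\rho^\star$ for the $(1-\delta)$-quantile of $|\Delta|$.

\paragraph{The mean term}
In ridge regression with $W>0$ we have $\Delta\sim\cN(0,\sigma^2W/n)$ and $v=c=0$. Hence $\rho/\rho^\star\to1$.

\paragraph{The variance term}
Take the data of Proposition~\ref{prop:counter} with $n=1$, and change the predictor to
\[
  f((a,b);\theta)=a\theta+b\,\varphi(2\theta)~,\qquad\varphi(y)=\int_0^y(1+s^2)^{1/4}\,\mathrm ds~.
\]
Then $\Delta=\varphi(g)$ and $W=\sqrt{1+g^2}$.
Every $1$-Lipschitz function of $g$ is sub-gamma with $v=1$ and $c=0$ \citep[Theorem 5.5]{BLM13}.
So $\rho\sim(2t)^{3/4}$, while $\rho^\star\sim\varphi(\sqrt{2t})\sim\frac23(2t)^{3/4}$.

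\paragraph{The scale term}
In the model of Proposition~\ref{prop:counter}, $\rho=\tau\sqrt{8t\,(1+2\sqrt t+2t)}\sim4\tau t$, while $\rho^\star\sim2\tau t$.

\end{document}
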